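# Optimal Stability Bounds for Tree Representations of Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A method for fitting trees to metric data should return a tree metric unchanged and should not amplify errors in its input. For ultrametric trees, single linkage clustering does this with Lipschitz constant 1. For general trees, the known stability theorems concern Gromov's embedding, require a base point, and have constant 5. We prove that no method has a smaller constant: every method that fixes tree metrics amplifies some perturbation of an $n$-point space by a factor of at least $5-O(1/\log n)$. We also attain the constant 5 without a base point. In particular, the best Lipschitz constant of a retraction of the Gromov–Hausdorff space onto its 0-hyperbolic spaces is exactly 5. Removing the base point has a price, however. If the internal edges of a method's output are unaffected by the lengths of terminal branches, as they are for Gromov's embedding, then its stability constant for unpointed spaces must grow at least like $\log n$.

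## 1 Introduction

Distances used to build a phylogeny or a hierarchical clustering are measured with error, and usually on a sample. One therefore wants to know how far the resulting tree moves when the data move. For single linkage hierarchical clustering (SLHC) the answer is ideal: the output moves no further than the input [6].

Chowdhury, Mémoli and Smith [7] used a duality between SLHC and Gromov's tree embedding [10] to carry this result over to general trees. The resulting stability theorem is the main tool behind their distortion bounds. Two things are lost in the passage. The constant rises from 1 to 5, and the spaces being compared must have matching base points. The 5 comes from five error terms that are estimated separately, so it looks like a feature of the proof, or at worst of one algorithm. This suggests:

**Question 1.** *Among all methods that send metrics to tree metrics and leave tree metrics unchanged, what is the best stability constant? Can it be attained without a base point?*

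We give the following answers.

1. **The best constant is exactly 5.** The lower bound holds for every method, whatever its running time, even if the shape of the tree is known in advance (Theorem 5). It also holds for unlabelled spaces under the Gromov–Hausdorff distance (Theorem 6).
2. **No base point is needed.** A canonical quadratic-time method attains the constant 5 and satisfies the distortion bounds of [7] (Theorem 3).
3. **Without a base point, stability excludes a natural invariance.** Adding a constant to all distances from one point changes only a terminal edge of Gromov's tree. No method with this property is stable, uniformly in the number of points, on unpointed spaces (Theorem 10).

**Remark 1.** The trivial lower bound in Question 1 is 1, obtained by comparing two tree metrics. The requirement that tree metrics be fixed is mild. It follows from any distortion bound that vanishes with the hyperbolicity, such as those of [7, 10].

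**An overview of our approach.** For the upper bound, we replace the distance to a base point by the eccentricity function. For the lower bound, we use the fact that near a binary tree the tree metrics form a linear space. A stable method then yields a linear projection onto this space, and we bound the norm of every such projection by averaging over the levels of the tree. For the third result, we build a space that is almost invariant under a free group. It is exactly treelike far from its center but not at the center. Stability forces the output to have nearly the same edge lengths in both places, which contradicts the four-point condition.

We discuss earlier work in §2 and fix notation in §3. The three results are proved in §4, §5 and §6. Two auxiliary proofs are in Appendix A.

## 2 Related Literature

Carlsson and Mémoli [6] proved that SLHC is 1-Lipschitz for the Gromov–Hausdorff distance. The constant 5 for Gromov's embedding appears in [7, Theorem 6], which compares a pointed space with a subspace. Mémoli and Okutan [13, Proposition 1.6] obtained the same constant for arbitrary pairs of pointed geodesic spaces. These are the closest results to ours. Both are upper bounds for one pointed construction, and we know of no earlier nontrivial lower bound that applies to all methods.

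In phylogenetics, Moulton and Steel [14] studied continuous retractions onto tree metrics that commute with relabelling. They showed that neighbor joining is discontinuous, and they refined Buneman's continuous retraction [4]. The Lipschitz constant of Buneman's retraction grows with the number of points (Remark 4). Safety radius results [2] concern a different issue, the recovery of the tree's shape under small noise. Agarwala et al. [1] use a base point to approximate the closest tree metric within a factor of 3.

Several of our tools are borrowed. Subtracting a height function to pass between trees and ultrametrics is the Farris transform [8]. Our use of eccentricity is a form of midpoint rooting [9], and centers of trees also appear in recent work on their Gromov–Hausdorff geometry [16]. The chain argument in Lemma 2 is that of [6, 7, 13]. The linearization in Lemma 7 is due to Lindenstrauss [12]. The metric in §6 is modelled on Brooks's counting quasimorphisms [3].

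## 3 Preliminaries on tree metrics, correspondences, and stability

Spaces are finite unless stated otherwise. We allow distinct points to be at distance zero, so that data may contain repetitions. We write $\|\cdot\|$ for the $\ell^\infty$ norm, $N_X(\varepsilon)$ for the least number of open $\varepsilon$-balls covering $X$, and
$$(y|z)_x:=\tfrac12\big(d(x,y)+d(x,z)-d(y,z)\big).$$

The three *sums* of a quadruple $x,x',y,y'$ are
$$d(x,x')+d(y,y'),\qquad d(x,y)+d(x',y'),\qquad d(x,y')+d(x',y).$$
The *hyperbolicity* $\operatorname{hyp}(X,d)$ is the least $\delta$ such that the two largest sums always differ by at most $2\delta$. A *tree metric* is a metric of hyperbolicity zero. Equivalently, it is induced by a map of $X$ into an edge-weighted tree [15]. If $t$ is a tree metric and the first sum is strictly the smallest, then
$$t(x,y)-t(x',y)=t(x,y')-t(x',y').\tag{1}$$

A *correspondence* between $X$ and $Y$ is a set $R\subseteq X\times Y$ that projects onto both factors. Its *distortion* is
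$$\operatorname{dis}(R;d_X,d_Y):=\sup_{(x,y),(x',y')\in R}|d_X(x,x')-d_Y(y,y')|.$$
The *Gromov–Hausdorff distance* is $d_{GH}:=\frac12\inf_R\operatorname{dis}(R)$. It makes the set $\mathcal M$ of isometry classes of compact metric spaces into a complete metric space [5]. The classes of hyperbolicity zero form a closed subset $\mathcal M_0$.

**Definition 1.** A *tree method* $F$ assigns to each finite space $(X,d)$ a tree metric $Fd$ on $X$, with $Fd=d$ whenever $d$ is a tree metric. For spaces with at most $n$ points, $\operatorname{Lip}_n(F)$ and $\operatorname{Stab}_n(F)$ are the least constants, possibly infinite, such that
$$\|Fd-Fd'\|\le \operatorname{Lip}_n(F)\,\|d-d'\|$$
for all metrics $d,d'$ on a common set, and
$$\operatorname{dis}(R;Fd_X,Fd_Y)\le \operatorname{Stab}_n(F)\,\operatorname{dis}(R;d_X,d_Y)$$
for all correspondences $R$.

Clearly $\operatorname{Lip}_n\le\operatorname{Stab}_n$. Taking $R$ to be the graph of a nearest-neighbor map onto a subspace gives the form of stability used in [7].

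A tree method may use the names of the points, for instance to choose a base point. But if $\operatorname{Stab}_n(F)$ is finite, then correspondences of distortion zero show that $F$ commutes with isometries and with the addition of repeated points. Gromov's embedding fails this test on the four-cycle, where it collapses one diagonal and preserves the other.

## 4 Gromov's embedding without a base point

Let $h:X\to\mathbb R$ be 1-Lipschitz. Define
$$w(x,y):=d(x,y)-h(x)-h(y),\qquad u(x,y):=\min\max_{0\le i<k}w(x_i,x_{i+1}),$$
where the minimum is over chains $x=x_0,\dots,x_k=y$ with $k\ge1$. Set
$$T_hd(x,y):=h(x)+h(y)+u(x,y).$$
For $h=d(\cdot,p)$ this is Gromov's embedding based at $p$. It produces a tree metric that is at most $d$, and that equals $d$ when $d$ is a tree metric [10].

**Lemma 2.** *Let $h$ be 1-Lipschitz.*

*(a) $T_hd$ is a tree metric and $T_hd\le d$.*

*(b) If $d$ is realized in a tree and $h$ is the distance to a point of that tree, then $T_hd=d$.*

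*(c) Let $R$ be a correspondence of distortion $\varepsilon$ between $(X,d)$ and $(Y,d')$. Let $h'$ be 1-Lipschitz on $Y$, with $|h(x)-h'(y)|\le\gamma$ for all $(x,y)\in R$. Then $\operatorname{dis}(R;T_hd,T_{h'}d')\le\varepsilon+4\gamma$.*

*Proof.* Adjoin a point $*$ at distance $h(x)+C$ from each $x$. For large $C$ this is a metric. Gromov's embedding based at $*$ restricts to $T_hd$, because $C$ cancels and a chain through $*$ never improves the minimum. This proves (a). In case (b) the enlarged metric is a tree metric, so it is fixed.

For (c), let $(x,y),(x',y')\in R$. Any chain from $x$ to $x'$ corresponds under $R$ to a chain from $y$ to $y'$, and conversely. Corresponding values of $w$ differ by at most $\varepsilon+2\gamma$, hence so do the values of $u$. The two remaining height terms contribute $2\gamma$. □

The *eccentricity* $e(x):=\max_q d(x,q)$ is 1-Lipschitz. Define $\mathcal Ed:=T_ed$. It can be computed in $O(n^2)$ time from a minimum spanning tree for the weights $w$.

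**Theorem 3.** *$\mathcal E$ is a tree method with $\operatorname{Stab}_n(\mathcal E)\le5$ for every $n$. If $\operatorname{hyp}(X,d)=\delta$, then for every $\varepsilon>0$,*
$$\|d-\mathcal Ed\|\le 12\varepsilon+2\delta\log_2\big(2N_X(\varepsilon)\big).\tag{2}$$

Inequality (2) is the covering number bound of [7, Theorem 7], from which their doubling dimension bound is derived.

*Proof of Theorem 3.* Eccentricities of corresponding points differ by at most the distortion of the correspondence. So Lemma 2(c) gives the constant 5.

Let $x,y,z\in X$, and choose $q$ with $d(y,q)=e(y)$. Hyperbolicity, applied to $x,z,y,q$, gives
$$d(x,z)+e(y)\le\max\{d(x,y)+e(z),\ d(y,z)+e(x)\}+2\delta .$$
Equivalently, $w(x,z)\le\max\{w(x,y),w(y,z)\}+2\delta$. An optimal chain between distinct points needs fewer than $|X|$ steps. Bisecting it repeatedly gives
$$0\le d-\mathcal Ed=w-u\le2\delta\log_2(2|X|).$$
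In particular, $\mathcal E$ fixes tree metrics.

Now apply this estimate to the set $A$ of centers of a smallest $\varepsilon$-cover. A nearest-neighbor map from $X$ onto $A$ has distortion at most $2\varepsilon$ for the inputs, hence at most $10\varepsilon$ for the outputs. The triangle inequality gives (2). □

**Remark 4** (Comparison with Buneman's tree)**.** Buneman's retraction keeps a split $A|B$ only if $d(a,a')+d(b,b')$ is strictly the smallest sum for all $a,a'\in A$ and $b,b'\in B$. On $\{1,\dots,n\}$, let $t(i,j)=|i-j|$ and $d(i,j)=\max\{|i-j|,2\}$ for $i\ne j$. For $i<j<k<l$ the sum $d(i,j)+d(k,l)$ is always a smallest one, and it is tied when the four points are consecutive. Hence the Buneman tree of $d$ is a star. The quadruple $1,2,n-1,n$ shows that every star is at least $(n-3)/2$ from $t$, although $\|d-t\|=1$.

## 5 Optimality of the constant 5

Our main theorems are the following.

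**Theorem 5.** *Let $H\ge1$ and $n=2^H+1$. Every tree method $F$ satisfies*
$$\operatorname{Lip}_n(F)\ge5-\frac{20}{H}.$$

**Theorem 6.** *The least Lipschitz constant of a retraction $\mathcal M\to\mathcal M_0$ is exactly 5.*

Theorem 6 needs an additional argument, since such a retraction may add points and need not say which output points represent which input points.

Let $T$ be the complete rooted binary tree of height $H$, with one extra leaf $p$ attached to the root. Let $X$ be its set of $2^H+1$ leaves. Let $W$ be the space of real functions on two-element subsets of $X$, with the $\ell^\infty$ norm. Each edge of $T$ determines the indicator function of the pairs that it separates, and we let $V\subseteq W$ be the span of these functions. Give the edges arbitrary positive lengths, and let $t_0\in V$ be the resulting metric.

The triangle inequalities of $t_0$ between distinct points are strict, and each four-element set has a strictly smallest sum. Both properties persist near $t_0$, and a binary tree is determined by its quartets [15]. Therefore:

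$(\ast)$ *Every element of $W$ sufficiently close to $t_0$ is a metric, and it is a tree metric if and only if it lies in $V$.*

**Lemma 7** (Lindenstrauss [12])**.** *Let $f$ be an $L$-Lipschitz map from a neighborhood of $0$ in $W$ into $V$ that fixes the points of $V$ in its domain. Then there is a linear projection of $W$ onto $V$ of norm at most $L$.*

We prove this local version in Appendix A. The main step is the next estimate.

**Proposition 8.** *Every linear projection $P$ of $W$ onto $V$ has norm at least $5-20/H$.*

*Proof of Proposition 8.* We may assume $L:=\|P\|\le5$. For distinct $x,y\in X$ and a set $S$ of pairs, put
$$\lambda_{xy}(S):=(P\mathbf 1_S)(x,y).$$
This is a signed measure, and $\lambda_{xy}(S)=\mathbf 1_S(x,y)$ whenever $\mathbf 1_S\in V$.

A *cluster* is the set of leaves below a vertex of the complete binary tree. For disjoint $A,B\subseteq X$, let $AB$ be the set of pairs with one point in each, and let $\sigma_A$ be the indicator of $A(X\setminus A)$. Three kinds of sets have indicators in $V$:

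- the set $S_x$ of pairs containing $x$, with indicator $\sigma_{\{x\}}$;
- the set of all pairs, with indicator $\frac12\sum_x\sigma_{\{x\}}$;
- the set $AB$ for sibling clusters $A,B$, with indicator $\frac12(\sigma_A+\sigma_B-\sigma_{A\cup B})$.

Since $P$ fixes constants and $\|2\cdot\mathbf 1_S-1\|=1$, every set $S$ satisfies
$$\lambda_{xy}(S)\le\frac{L+1}{2}\le3.\tag{3}$$
We look for a set whose measure is close to 3.

Choose $k$ uniformly from $\{0,\dots,H-1\}$. Choose uniformly an ordered pair $(A,B)$ of sibling clusters of size $2^k$. Then choose $x\in A$ and $y\in B$ uniformly and independently. Let $U:=S_x\cup S_y\cup AB$. By inclusion–exclusion,
$$\mathbf 1_U=\mathbf 1_{S_x}+\mathbf 1_{S_y}+\mathbf 1_{AB}-\mathbf 1_{\{x\}B}-\mathbf 1_{A\{y\}},$$
so
$$\lambda_{xy}(U)=3-\lambda_{xy}(\{x\}B)-\lambda_{xy}(A\{y\}).\tag{4}$$

To bound the mean of $\lambda_{xy}(\{x\}B)$, write $\lambda_{xy}=\lambda_{xp}+\kappa$.

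First condition on $x$. The level $k$ is still uniform, and the $H$ possible sets $B$ are disjoint. Applying (3) to the union of the corresponding sets $\{x\}B$ gives
$$\mathbb E\,\lambda_{xp}(\{x\}B)\le 3/H.$$

Next condition instead on $A$, $B$ and $y$. For $v\in V$, the difference $v(x,y)-v(x,p)$ does not depend on $x\in A$, because the paths from $x$ to $y$ and to $p$ coincide up to the parent of $A$. As $P$ takes values in $V$, the measure $\kappa$ does not depend on $x\in A$ either. Hence
$$\sum_{x\in A}\kappa(\{x\}B)=\kappa(AB)=1-0=1,$$
and so $\mathbb E\,\kappa(\{x\}B)=\mathbb E\,2^{-k}\le2/H$.

Thus $\mathbb E\,\lambda_{xy}(\{x\}B)\le5/H$. By symmetry the same holds for $\lambda_{xy}(A\{y\})$. Now (3) and (4) give $(L+1)/2\ge3-10/H$. □

*Proof of Theorem 5.* Assume $\operatorname{Lip}_n(F)$ is finite. By $(\ast)$, the map $f(\xi):=F(t_0+\xi)-t_0$ is defined near $0$, takes values in $V$ there, and fixes the points of $V$. Apply Lemma 7 and Proposition 8. □

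*Proof of Theorem 6.* By Theorem 3, applying $\mathcal E$ and identifying points at distance zero is a 5-Lipschitz map on finite spaces. Finite spaces are dense in both $\mathcal M$ and $\mathcal M_0$, and $\mathcal M_0$ is complete. So this map extends to a 5-Lipschitz retraction.

Conversely, let $\Phi$ be an $L$-Lipschitz retraction, and fix $H$. Choose the edge lengths of $T$ so that distinct pairs have distinct distances in $t_0$. Choose $\varepsilon>0$ so that $(\ast)$ holds within distance $\varepsilon$ of $t_0$, and so that $4\varepsilon$ is less than every edge length and every gap between two values of $t_0$, including the value 0.

Suppose $Y\in\mathcal M_0$ and $d_{GH}(Y,(X,t_0))<\varepsilon/2$. A correspondence of distortion less than $\varepsilon$ is then the graph of a surjection $\pi:Y\to X$. Its fibers are at positive distance from one another, so they are compact. For $x\ne x'$ define
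$$\Lambda(Y)(x,x'):=\max\{d_Y(y,y'):\pi y=x,\ \pi y'=x'\}.$$

**Claim 1.** $\Lambda$ is well defined, and $\|\Lambda(Y)-\Lambda(Y')\|\le2d_{GH}(Y,Y')$.

Let $(Y,\pi)$ and $(Y',\pi')$ be as above. Then $d_{GH}(Y,Y')<\varepsilon$, so it suffices to consider correspondences $R$ between them of distortion less than $2\varepsilon$. The set $\{(\pi y,\pi'y'):(y,y')\in R\}$ is a self-correspondence of $(X,t_0)$ of distortion less than $4\varepsilon$, hence an isometry. It preserves every unordered pair, so it is the identity. Thus $R$ matches the fibers over each $x$, and $\|\Lambda(Y)-\Lambda(Y')\|\le\operatorname{dis}(R)$. The case $Y=Y'$ shows that $\Lambda$ does not depend on $\pi$.

**Claim 2.** $\Lambda(Y)\in V$.

Let $y,\tilde y$ lie in the fiber over $x$, and let $z,z'$ lie outside it. The terminal edge at $x$ is longer than $4\varepsilon$, so $d_Y(y,\tilde y)+d_Y(z,z')$ is strictly the smallest sum. By (1), the difference $d_Y(y,z)-d_Y(\tilde y,z)$ does not depend on $z$. Hence one point $y_x$ of the fiber maximizes the distance to all outside points simultaneously. It follows that $\Lambda(Y)(x,x')=d_Y(y_x,y_{x'})$. This is a tree metric within $\varepsilon$ of $t_0$, so $(\ast)$ applies.

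For small $\xi\in W$, put $f(\xi):=\Lambda(\Phi(X,t_0+\xi))-t_0$. This map takes values in $V$ and fixes the points of $V$. It is $L$-Lipschitz, by Claim 1 and the inequality
$$2d_{GH}\big((X,t_0+\xi),(X,t_0+\xi')\big)\le\|\xi-\xi'\|.$$
Lemma 7 and Proposition 8 give $L\ge5-20/H$, and $H$ was arbitrary. □

**Remark 9** (The obstruction is local)**.** The proof of Theorem 5 uses $F$ only on an arbitrarily small neighborhood of $t_0$, whose edge lengths were arbitrary. Neither small noise nor advance knowledge of the shape $T$ lowers the constant. The amplification arises entirely in estimating the edge lengths.

## 6 Instability of pendant invariant methods

For $a:X\to[0,\infty)$, let $d^a(x,y):=d(x,y)+a(x)+a(y)$ for $x\ne y$. On a tree, this lengthens the terminal edges, as happens when some lineages evolve faster. Write $s\equiv s'$ if there is $b:X\to\mathbb R$ such that $s(x,y)-s'(x,y)=b(x)+b(y)$ for all $x\ne y$.

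**Definition 2.** A tree method $F$ is *pendant invariant* if $F(d^a)\equiv Fd$ for all $d$ and $a$.

Gromov's embedding at a fixed base point is pendant invariant. By Lemma 2(c), it is also stable with constant 5 for correspondences that match the base points. Without a base point, these properties cannot be combined.

**Theorem 10.** *Every pendant invariant tree method $F$ satisfies*
$$\operatorname{Stab}_n(F)\ge\frac{\log_3n-4}{24}.$$

*Proof of Theorem 10.* Put $L:=\operatorname{Stab}_n(F)$ and $r:=\lfloor\log_3n\rfloor-3$. We may assume that $L<\infty$ and $r\ge1$. Note that $L\ge1$. We show that $L\ge r/24$.

Let $\mathbb T$ be the Cayley tree of the free group on two generators, with unit edges and distance $|xy|$. Our data points are the midpoints of its edges. A path goes *straight* at a vertex if the two edges it uses there belong to the same generator, and *turns* otherwise.

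Fix $0<\varepsilon\le1/3$ and a vertex $o$. At a vertex $v\ne o$, call the edge leading toward $o$ *inward*. Define the cost of crossing a vertex $v$ to be
$$\begin{cases}1&\text{for a turn},\\ 1+\varepsilon&\text{for a straight crossing that uses the inward edge},\\ 1+\varepsilon-2\varepsilon\min\{|ov|/r,\,1\}&\text{for any other straight crossing.}\end{cases}$$
We call the subtracted term the *discount*. The costs lie in $[1-\varepsilon,1+\varepsilon]$, so they define a metric on the four midpoints around $v$. Gluing these pieces gives a metric $d_o$, in which $d_o(x,y)$ is the total cost of the path $[x,y]$.

When $|ov|\ge r$, the piece at $v$ is a star. Its legs have length $(1+\varepsilon)/2$ for the inward edge and the edge opposite it, and $(1-\varepsilon)/2$ for the other two.

**Claim 3.** The metric $d_o$ is within $2\varepsilon$ of a tree metric. If $o'$ is adjacent to $o$, then $\|d_o-d_{o'}\|\le2\varepsilon/r$.

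A path can be discounted only at its point nearest to $o$. Declare one edge at $o$ inward and raise every discount to $2\varepsilon$. All pieces become stars, so the result is a tree metric, and each distance changes by at most $2\varepsilon$.

For the second assertion, note that $d_o$ and $d_{o'}$ differ only in their discounts. If $[x,y]$ misses $[o,o']$, then its nearest points to $o$ and $o'$ coincide, so the discounts differ by at most $2\varepsilon/r$. Otherwise both nearest points lie in $[o,o']$, and both discounts lie in $[0,2\varepsilon/r]$. This proves the claim.

From now on $o$ is the identity element, and all sets of midpoints carry the metric $d_o$. For a set $K$ of vertices, let $M(K)$ be the set of midpoints of edges meeting $K$. Write $B(v,k)$ for the set of vertices within distance $k$ of $v$. Put
$$Y:=M(B(o,r)),\qquad Z:=M(B(o,r+1)),\qquad t:=F(d_o|_Z).$$
Then $|Z|=2(3^{r+2}-1)\le n$. Since $F$ fixes tree metrics, Claim 3 gives
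$$\|t-d_o|_Z\|\le2(L+1)\varepsilon\le4L\varepsilon.\tag{5}$$
We take $\varepsilon$ so small that $t$ differs from the distance of $\mathbb T$ by less than $1/4$ on $Z$.

**Claim 4.** If $K$ is connected and $B(o,r-1)\subseteq K\subseteq B(o,r+1)$, then $F(d_o|_{M(K)})\equiv t|_{M(K)}$.

Enlarge $K$ one adjacent vertex $v$ at a time. The piece at $v$ is a star, attached to the existing space at the midpoint $m$ of its inward edge. It can be built in four steps: add a copy of $m$; lengthen its terminal edge by $(1+\varepsilon)/2$; add two copies of the new point; lengthen the terminal edges of the three new points by their leg lengths. Adding copies leaves the output on the old points unchanged, because $L$ is finite. Lengthening leaves it unchanged up to $\equiv$. This proves the claim.

**Claim 5.** There is $\hat t\equiv t$ on $Z$ such that $\hat t(y,z)=\hat t(y,x)+\hat t(x,z)$ whenever $x$ lies strictly between $y$ and $z$ in $\mathbb T$.

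For such a triple, put $\beta(x):=\frac12(t(y,x)+t(x,z)-t(y,z))$. Let $y'$ lie on the same side of $x$ as $y$. Then $|yy'|+|xz|$ is smaller than the other two sums by at least 1, so the corresponding sum for $t$ is strictly the smallest. By (1), $\beta(x)$ does not depend on $y$, and by symmetry it does not depend on $z$. Set $\beta=0$ at the points that lie between no two others. Then $\hat t(x,y):=t(x,y)-\beta(x)-\beta(y)$ has the required property.

**Claim 6.** If $m\ne m'$ are midpoints adjacent to $o$, then $|\hat t(m,m')-d_o(m,m')|\le12L\varepsilon/r$.

Let $m$ and $m'$ lie on the edges from $o$ to $\alpha^{-1}$ and to $\gamma$, where each of $\alpha,\gamma$ is a generator or the inverse of one. Let $\varphi$ be the group automorphism exchanging $\alpha$ and $\gamma$, or the identity if $\alpha=\gamma$. The map $g(v):=\gamma\varphi(v)$ is an automorphism of $\mathbb T$ that preserves straight crossings. It sends $\alpha^{-1}$ to $o$ and $o$ to $\gamma$.

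The points $z_k:=g^km$ are therefore consecutive midpoints on a line through $o$, with $z_0=m$ and $z_1=m'$. This line goes straight everywhere or nowhere, and it uses the inward edge at each of its vertices other than $o$. So every crossing on it costs $d_o(m,m')$.

For four distinct points, define
$$[x,x';y,y']_s:=\tfrac12\big(s(x,y)+s(x',y')-s(x,x')-s(y,y')\big).$$
This bracket is unchanged under $\equiv$ and is 2-Lipschitz in $s$. With $\ell_k:=\hat t(z_k,z_{k+1})$, Claim 5 gives
$$[z_{i-1},z_i;z_j,z_{j+1}]_t=\ell_i+\dots+\ell_{j-1}\qquad(0\le i<j\le r+1).\tag{6}$$

Since $d_o(gx,gy)=d_{g^{-1}o}(x,y)$, Claim 3 shows that $g:Y\to gY$ has distortion at most $2\varepsilon/r$. Its distortion for the outputs of $F$ on these two spaces is thus at most $2L\varepsilon/r$. Claim 4 applies to both $Y$ and $gY=M(B(go,r))$. Hence applying $g$ to four distinct points of $Y$ changes their $t$-bracket by at most $4L\varepsilon/r$.

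Use the points $z_{-1},z_0,z_j,z_{j+1}$, which lie in $Y$ for $1\le j\le r$. By (6), the change is $\ell_j-\ell_0$, so
$$|\ell_j-\ell_0|\le4L\varepsilon/r\qquad(1\le j\le r).$$
On the other hand, $[z_{-1},z_0;z_r,z_{r+1}]_{d_o}=r\,d_o(m,m')$. So (5) and (6) give
$$\Big|\frac{\ell_0+\dots+\ell_{r-1}}{r}-d_o(m,m')\Big|\le8L\varepsilon/r .$$
The last two inequalities prove the claim.

Finally, consider the four midpoints around $o$. Their sums for $d_o$ are $2+2\varepsilon$, $2$ and $2$. Their sums for $\hat t$ differ from those for $t$ by a common constant, so the largest is attained twice. By Claim 6, each sum for $\hat t$ is within $24L\varepsilon/r$ of the corresponding sum for $d_o$. Therefore $2\varepsilon\le48L\varepsilon/r$, as required. □

The proof compares spaces of different sizes, and this is essential. The following result, proved in Appendix A, shows that there is no obstruction on a fixed set of points.

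**Proposition 11.** *There is a pendant invariant tree method $F$ that commutes with relabelling and has $\operatorname{Lip}_n(F)\le7$ for every $n$.*

## 7 Discussion

The duality between SLHC and Gromov's embedding raises the stability constant from 1 to 5. We have shown that this loss is a property of the set of tree metrics, which no other construction can avoid. The base point, in contrast, can be removed without changing either the constant or the distortion bounds of [7]. What must then be given up is pendant invariance.

Some finer questions remain open. We have not determined the rate at which the optimal constant on $n$ points tends to 5, nor whether the order $\log n$ in Theorem 10 is attained. Our lower bound of 5 concerns general perturbations, and we do not claim it for the narrower comparison of a space with its subspaces. Finally, passing from a tree metric to the geodesic tree it spans does not increase $d_{GH}$ [11, Theorem 3.2]. Theorem 6 therefore also yields a 5-Lipschitz retraction of $\mathcal M$ onto the compact geodesic trees, but our lower bound does not cover that target.

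## A Proofs

### A.1 Proof of Lemma 7

Choose a basis $v_1,\dots,v_m$ of $V$ so short that $Q:=\{\sum_i s_iv_i:s\in[0,1]^m\}$ lies in the interior of the domain of $f$. Convolve $f$ with a smooth probability density on $W$ supported in the ball of radius $\tau$. For small $\tau$, the result $f_\tau$ is smooth near $Q$, takes values in $V$, is $L$-Lipschitz, and is within $L\tau$ of $f$. Its average derivative
$$P_\tau:=\int_{[0,1]^m}Df_\tau\Big(\sum_is_iv_i\Big)\,ds$$
is a linear map $W\to V$ of norm at most $L$.

Integrating first in $s_i$ expresses $P_\tau v_i$ as an average of differences $f_\tau(v+v_i)-f_\tau(v)$ with $v,v+v_i\in Q$. Since $f$ fixes $Q$, we get $\|P_\tau v_i-v_i\|\le2L\tau$. Any limit point of $P_\tau$ as $\tau\to0$ is the required projection. □

### A.2 Proof of Proposition 11

Every metric on at most three points is a tree metric, and we return it unchanged. For $n=|X|\ge4$ and $2\le k\le n-1$, put
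$$h_k(x):=\max_{|S|=k}\ \min_{y,z\in S,\ y\ne z}(y|z)_x .$$
Let $h:=\frac12\big(h_{\lceil n/2\rceil}+h_{\lfloor n/2\rfloor+1}\big)$ and $Fd:=T_hd$. This commutes with relabelling. The function $h$ is 1-Lipschitz in $x$ and $\frac32$-Lipschitz in $d$, so Lemma 2 shows that $Fd$ is a tree metric and gives the constant 7.

Sets $S$ containing $x$ contribute zero to the maximum and may be omitted. Hence replacing $d$ by $d^a$ replaces $h$ by $h+a$. This leaves $w$ and $u$ unchanged on distinct points, so $F$ is pendant invariant.

It remains to show that $F$ fixes a tree metric $d$. Realize $d$ in a tree whose vertices include all points of $X$ and in which every vertex of degree at most two carries a point of $X$. The inner minimum above is the distance from $x$ to the subtree spanned by $S$.

Suppose first that no edge divides $X$ into equal halves. Direct each edge toward its larger side, and let $c$ be a sink. Each branch at $c$ contains fewer than $n/2$ points. So every $S$ with $|S|\ge n/2$ spans $c$, and more than $n/2$ points lie outside any one branch. Both functions in the definition of $h$ therefore equal the distance to $c$.

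Suppose instead that some edge divides $X$ equally. The subtree spanned by each half contains the corresponding end of this edge. Then $h_{n/2}(x)$ is the distance from $x$ to the far end, and $h_{n/2+1}(x)$ is the distance to the near end. So $h$ is the distance to the midpoint of the edge.

In both cases Lemma 2(b) gives $Fd=d$. □
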